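\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}

\title{A Short Proof of Conditional Validity for\\ Conformalized Rate-Adaptive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rule that decides when to stop measuring an image can be reliable on average and still fail on hard images. How much coverage can be lost in this way? For their method \emph{Conformalized Rate-Adaptive Sensing} (CoRAS), Yang and Zhang bound the loss by a bias term plus a term of order $\sqrt{\log(n)/n}$, where $n$ is the number of calibration images. We give a shorter proof that needs no concentration inequality. A deterministic comparison shows that the rule succeeds whenever the test noise lies a small margin below a calibration quantile, and two second moments bound the mean of that margin. The same argument removes the logarithm, halves the bias term, replaces sub-Gaussian tails by finite variance, and extends to the data-driven bandwidths that CoRAS uses in practice.
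\end{abstract}

\section{Introduction}
\label{sec:introduction}

Imaging systems pay for each measurement in time or energy, and some images need many more measurements than others. A useful stopping rule should therefore control the reconstruction error for easy and hard images alike. A guarantee that holds only on average can hide frequent failures on the hard ones.

Recently, \citet{yang2026} proposed \emph{Conformalized Rate-Adaptive Sensing} (CoRAS) for this problem. CoRAS summarizes the early reconstructions of an image by a two-dimensional state, corrects a predicted stopping time by a kernel average over calibration images, and applies full conformal prediction. Its marginal validity is the usual consequence of exchangeability. The main theoretical result is that, under an additive error model, coverage also holds approximately given the test state.

The difficulty in that result is that every score depends on every noise variable, including the noise of the test image. The original proof handles this with two rounds of concentration. The first bounds $n+1$ weighted noise averages, and the second bounds the number of near ties whose order those averages could reverse. This raises a natural question: is either round needed?

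\subsection{Overview}

This paper shows that neither is. A \emph{comparison} step finds a margin $\Delta$, free of the test noise, such that two noise values at least $\Delta$ apart keep their order when the larger belongs to a calibration image and the smaller to the test image. Because the Gaussian weights come from inner products, the norm of one vector controls the calibration part of all the noise averages. A \emph{coverage} step then observes that, apart from an event of probability at most $\alpha$, the rule can fail only if the test noise lands in one interval of length $\Delta$. If the noise density is at most $M$, this has probability at most $M\,\E\Delta$.

Section~\ref{sec:related} describes the earlier work on which the argument draws. Section~\ref{sec:problem} defines the stopping rule, Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:proofs} contains complete proofs.

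\section{Related work}
\label{sec:related}

The closest work is \citet{yang2026}, to which the method, the error model and the theorem are due. From the proof in their Appendix~D.5 we keep the splitting of a score into noise, bias and a noise average, together with the one-line Cauchy--Schwarz bound on the bias. Both proofs also use the rank bound underlying all of conformal prediction \citep{vovk2005}. We rederive these ingredients. The proofs differ in how they treat the noise averages and in how they pass from scores to coverage.

Comparing the test score with one calibration score at a time is a classical device. For ridge regression, \citet{burnaev2014}, following \citet[Section~2.3]{vovk2005}, show that each comparison confines the test label to a half-line, and they use the resulting order statistic to prove asymptotic efficiency under Gaussian noise. \citet{lei2013} and \citet{ndiaye2022} sandwich full conformal sets between sets that need no refitting at each candidate label. Our comparison step is a one-sided bound of this kind. Its use of a single Hilbert-space norm is borrowed from the standard bound on the Rademacher complexity of kernel classes \citep{bartlett2002}.

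Another line of work derives coverage from algorithmic stability. \citet[Section~5.3]{barber2021} note that, when the response has a bounded density, slightly moving the ends of a jackknife interval changes its coverage little. Our coverage step uses this idea. \citet{liang2023} caution that it may not carry over to full conformal prediction in general. It does here because our margin does not involve the test noise. \citet[Theorem~2]{min2026} give a general bound on conditional miscoverage, but they assume bounded oracle scores and a density bounded from below near the target quantile. We need no lower bound on the density.

\section{Calibration of stopping times}
\label{sec:problem}

\subsection{Reconstruction losses and states}

Images $1,\ldots,n$ are used for calibration, and image $n+1$ is the test image. Let $L_i(t)$ be the reconstruction loss of image $i$ at time $t$. Given a target level $c$, let $T_i\le t_{\max}$ be the first time at which $L_i(t)\le c$. Every image is acquired up to a decision time $t_0$, so the label to be predicted is $T_i^\star=\max\{T_i,t_0\}$. At time $t_0$ we observe the state
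\[
S_i=(\hat T_i^H,\hat\Omega_i)\in\mathcal S\subseteq[t_0,t_{\max}]\times[0,1],
\]
which consists of an initial prediction of the stopping time and a normalized entropy. How these two numbers are computed plays no role below.

The labels lie in a candidate set $\mathcal C$, which in CoRAS is the grid $\{t_0,\ldots,t_{\max}\}$. We also allow $\mathcal C=[t_0,t_{\max}]$. The reason is that the error model of Section~\ref{sec:main} assumes a noise density. As \citet{yang2026} point out, this is an idealization for grid-valued labels, whereas in continuous time it can hold exactly. The proof is the same in both cases.

\subsection{The CoRAS stopping time}

For a bandwidth pair $g=(h_T,h_\Omega)$ with positive entries and for $j,k\in[n+1]$, put
\[
K_{jk}=\exp\left\{-\frac{(\hat T_j^H-\hat T_k^H)^2}{h_T^2}-\frac{(\hat\Omega_j-\hat\Omega_k)^2}{h_\Omega^2}\right\},
\qquad
\nu_j=\sum_{k\ne j}K_{jk},
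\qquad
\hat\omega_{j,k}=\frac{K_{jk}}{\nu_j}.
\]
Since the states are bounded,
\begin{equation}
\label{eq:cg}
\nu_j\ge nc_g,
\qquad\text{where}\qquad
c_g:=\exp\{-(t_{\max}-t_0)^2/h_T^2-1/h_\Omega^2\}.
\end{equation}
For a candidate $t\in\mathcal C$, let $e_j(t)=T_j^\star-\hat T_j^H$ for $j\le n$, and let $e_{n+1}(t)=t-\hat T_{n+1}^H$. The scores and the conformal $p$-value are
\[
R_j(t)=e_j(t)-\sum_{k\ne j}\hat\omega_{j,k}\,e_k(t),
\qquad
p^{HV}(t)=\frac1{n+1}\sum_{j=1}^{n+1}\mathbf 1\{R_j(t)\ge R_{n+1}(t)\}.
\]
Fix $\alpha\in(0,1)$ and call $t$ \emph{retained} if $p^{HV}(t)>\alpha$. The stopping time $\hat U_{n+1}^{HV}(g)$ is the supremum of the retained candidates, or $t_{\max}$ if there are none.

Let $N=\lfloor\alpha(n+1)\rfloor\le n$. A candidate is retained exactly when at least $N$ calibration scores are as large as the test score. If the true label is retained, the rule stops no earlier than $T_{n+1}$. Hence, writing $R_j=R_j(T_{n+1}^\star)$, a nonincreasing loss satisfies
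\begin{equation}
\label{eq:success}
\#\{j\le n:R_j\ge R_{n+1}\}\ge N
\quad\Longrightarrow\quad
L_{n+1}\{\hat U_{n+1}^{HV}(g)\}\le c.
\end{equation}

\begin{lemma}[Rank bound]
\label{lem:rank}
If $z_1,\ldots,z_{n+1}$ are exchangeable real random variables, then
\[
\Pp\bigl(\#\{j\le n:z_j\ge z_{n+1}\}<N\bigr)\le\alpha.
\]
\end{lemma}

This standard fact already gives the marginal validity of CoRAS. If the images are exchangeable and the bandwidth is fixed or selected symmetrically, then $R_1,\ldots,R_{n+1}$ are exchangeable, so the premise of \eqref{eq:success} has probability at least $1-\alpha$. Given the states, the scores are no longer exchangeable, and we will apply the lemma to the noise instead.

\section{Approximate conditional validity}
\label{sec:main}

\subsection{Fixed bandwidth}

\begin{assumption}
\label{ass:model}
Let $\kappa$ be a bounded positive-definite kernel on $\mathcal S$, with reproducing kernel Hilbert space $\mathcal H_\kappa$. For some $m_n\in\mathcal H_\kappa$ with $\|m_n\|_{\mathcal H_\kappa}\le\Lambda_{\kappa,n}$,
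\[
T_j^\star-\hat T_j^H=m_n(S_j)+\xi_j,\qquad j\in[n+1].
\]
The noise variables $\xi_j$ are i.i.d.\ and independent of $(S_1,\ldots,S_{n+1})$, with $\E\xi_j=0$, $\E\xi_j^2\le\sigma^2$, and a density bounded by $M$.
\end{assumption}

\citet{yang2026} assume the same model with $\sigma^2$-sub-Gaussian noise. Expanding $\E e^{\lambda\xi_j}\le e^{\sigma^2\lambda^2/2}$ at $\lambda=0$ gives $\E\xi_j^2\le\sigma^2$, so their assumption implies ours. As in their paper, the mismatch between the states and their weighted neighborhoods is measured by
\[
D_{\kappa,n}(g)=\max_{j\in[n+1]}\Bigl\|\kappa(S_j,\cdot)-\sum_{k\ne j}\hat\omega_{j,k}\,\kappa(S_k,\cdot)\Bigr\|_{\mathcal H_\kappa}.
\]

\begin{theorem}[Approximate conditional validity]
\label{thm:main}
Let Assumption~\ref{ass:model} hold, and let the losses be almost surely nonincreasing in $t$. For every fixed bandwidth pair $g$ and every $n\ge1$,
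\[
\Pp\left\{L_{n+1}\{\hat U_{n+1}^{HV}(g)\}\le c\,\middle|\,S_{n+1}\right\}
\ge
1-\alpha-2M\Lambda_{\kappa,n}\,\E[D_{\kappa,n}(g)\mid S_{n+1}]-\frac{3M\sigma}{c_g\sqrt n}.
\]
\end{theorem}

The theorem of \citet{yang2026} asserts, for $n\ge2$ and some $\eta_g>0$ not depending on $n$, that the same probability is at least
\[
1-\alpha-4M\Lambda_{\kappa,n}\,\E[D_{\kappa,n}(g)\mid S_{n+1}]-\eta_g\sqrt{\frac{\log n}{n}}.
\]
Since $3\le4\sqrt{\log2}$, Theorem~\ref{thm:main} implies this statement in full, with $\eta_g=4M\sigma/c_g$.

The improvements come from steps that are left out. The original proof bounds the moment generating function of each noise average and takes a union bound over the $n+1$ averages. It then compares $p^{HV}$ with an ideal $p$-value up to a count of near ties, applies Hoeffding's inequality to that count, and intersects the two resulting high-probability events. The union bound and Hoeffding's inequality each introduce a factor $\sqrt{\log n}$, and counting near ties on both sides doubles the bias term. The proof in Appendix~\ref{app:main} replaces all of this by one identity for the scores and two second moments. The only fact it adds is that the Gaussian kernel is an inner product.

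\subsection{Selected bandwidth}

In practice, CoRAS computes $p^{HV}(t)$ with a bandwidth $\hat g(t)$ from a finite grid $\mathcal G$, chosen using the states, the calibration labels and the candidate $t$. Denote the resulting stopping time by $\hat U_{n+1}^{HV}$. \citet{yang2026} leave this rule out of their conditional theorem because its weights depend on the noise being averaged. They note that a bound uniform over $\mathcal G$ would pay for the bias of the worst bandwidth, even one that is never chosen. Our comparison step is deterministic, so it avoids this cost.

\begin{corollary}[Data-driven bandwidth]
\label{cor:selected}
Let $\hat{\mathcal G}\subseteq\mathcal G$ be a measurable function of the $n+1$ states and the $n$ calibration labels such that $\hat g(t)\in\hat{\mathcal G}$ for all $t\in\mathcal C$. Under the conditions of Theorem~\ref{thm:main},
\begin{multline*}
\Pp\left\{L_{n+1}(\hat U_{n+1}^{HV})\le c\,\middle|\,S_{n+1}\right\}\\
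\ge
1-\alpha-2M\Lambda_{\kappa,n}\,\E\Bigl[\max_{g\in\hat{\mathcal G}}D_{\kappa,n}(g)\Bigm|S_{n+1}\Bigr]
-\frac{3M\sigma}{\sqrt n}\sum_{g\in\mathcal G}\frac1{c_g}.
\end{multline*}
\end{corollary}

With $\hat{\mathcal G}=\{\hat g(t):t\in\mathcal C\}$, the bias term involves only bandwidths that are selected for some candidate. If the bandwidth is chosen once from the calibration data, this set has one element.

\section{Discussion}
\label{sec:discussion}

This paper derived the conditional guarantee for CoRAS from a deterministic comparison of scores and a variance calculation. The proof uses only that the matrix $(K_{jk})$ is positive semidefinite, with unit diagonal and entries in $[c_g,1]$. It therefore applies to other weighting kernels with these properties, and to states of any dimension.

One limitation is shared with the original theorem. The constant $c_g$ decays exponentially as the bandwidths shrink, so the bound describes the rate in $n$ and can be numerically uninformative. Our constant grows like $c_g^{-1}$, while the original proof gives $c_g^{-1/2}$ alongside the logarithm. The remark in Appendix~\ref{app:main} recovers that form as well. Bounds suited to bandwidths that shrink with $n$ would need local control of the sums $\nu_j$.

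\begin{thebibliography}{99}

\bibitem[Barber et~al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
Predictive inference with the jackknife+.
\emph{The Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Burnaev and Vovk(2014)]{burnaev2014}
E.~Burnaev and V.~Vovk.
Efficiency of conformalized ridge regression.
In \emph{Conference on Learning Theory}, 2014. arXiv:1404.2083.

\bibitem[Lei et~al.(2013)]{lei2013}
J.~Lei, J.~Robins, and L.~Wasserman.
Distribution-free prediction sets.
\emph{Journal of the American Statistical Association}, 108(501):278--287, 2013. Earlier version: arXiv:1111.1418.

\bibitem[Liang and Barber(2023)]{liang2023}
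R.~Liang and R.~F. Barber.
Algorithmic stability implies training-conditional coverage for distribution-free prediction methods.
arXiv:2311.04295, 2023.

\bibitem[Min et~al.(2026)]{min2026}
Y.~Min, L.~Peng, and C.~Zou.
A unified theory of conditional coverage in weighted conformal prediction.
arXiv:2605.11602, version of December 2026.

\bibitem[Ndiaye(2022)]{ndiaye2022}
E.~Ndiaye.
Stable conformal prediction sets.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2112.10224.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem[Yang and Zhang(2026)]{yang2026}
J.~Yang and Y.~Zhang.
Conformalized rate-adaptive sensing.
arXiv:2607.26887, 2026.

\end{thebibliography}

\appendix

\section{Technical proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rank}}

\begin{proof}
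Call $i\in[n+1]$ extreme if fewer than $N$ indices $j\ne i$ have $z_j\ge z_i$. Applying this definition to an extreme index with the smallest value shows that at most $N$ indices are extreme. By exchangeability, $n+1$ is extreme with probability at most $N/(n+1)\le\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Condition on all $n+1$ states. This fixes the weights and $b:=\Lambda_{\kappa,n}D_{\kappa,n}(g)$, and it leaves the law of the noise unchanged. By \eqref{eq:success}, we may assume $N\ge1$.

The Gaussian kernel is positive definite, so $K_{jk}=\langle\phi_j,\phi_k\rangle$ for unit vectors $\phi_j$ determined by the states.\footnote{Explicitly, take $\phi_j(u)=2\pi^{-1/2}e^{-2\|u-x_j\|^2}$ in $L^2(\mathbb R^2)$, where $x_j=(\hat T_j^H/h_T,\hat\Omega_j/h_\Omega)$. Completing the square gives $\langle\phi_j,\phi_k\rangle=e^{-\|x_j-x_k\|^2}$.} Using only the calibration noise, define
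\[
V=\sum_{k=1}^n\xi_k\phi_k,
\qquad
W=\Bigl(\sum_{k=1}^n\xi_k^2\Bigr)^{1/2},
\qquad
\Delta=2b+\frac{2\|V\|+W}{nc_g}.
\]
Cross terms have mean zero, so $\E\|V\|^2=\E W^2\le n\sigma^2$. Hence $\E\Delta\le2b+3\sigma/(c_g\sqrt n)$.

\medskip\noindent\emph{Comparison.}
Let $B_j=m_n(S_j)-\sum_{k\ne j}\hat\omega_{j,k}m_n(S_k)$. This is the inner product of $m_n$ with the $j$th vector in the definition of $D_{\kappa,n}(g)$, so $|B_j|\le b$. For every $j\in[n+1]$,
\[
R_j=\xi_j+B_j-\frac1{\nu_j}\sum_{k\ne j}K_{jk}\xi_k
=\xi_j+B_j-\frac{\langle\phi_j,V\rangle+[K_{j,n+1}\xi_{n+1}-\xi_j]}{\nu_j}.
\]
The bracket vanishes for $j=n+1$. For $j\le n$ with $\xi_j\ge\xi_{n+1}$, it is at most $(K_{j,n+1}-1)\xi_j\le|\xi_j|\le W$. For such $j$, the bounds $|\langle\phi_i,V\rangle|\le\|V\|$ and \eqref{eq:cg} give
\[
R_j\ge\xi_j-b-\frac{\|V\|+W}{nc_g},
\qquad
R_{n+1}\le\xi_{n+1}+b+\frac{\|V\|}{nc_g}.
\]
Therefore, for every $j\le n$,
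\begin{equation}
\label{eq:compare}
\xi_j\ge\xi_{n+1}+\Delta\quad\Longrightarrow\quad R_j\ge R_{n+1}.
\end{equation}

\medskip\noindent\emph{Coverage.}
Let $q$ be the $N$th largest of $\xi_1,\ldots,\xi_n$. If $\xi_{n+1}\le q-\Delta$, then \eqref{eq:compare} applies to at least $N$ indices, and the loss is at most $c$ by \eqref{eq:success}. The probability of failure is thus at most
\begin{equation}
\label{eq:failure}
\Pp(\xi_{n+1}>q)+\Pp(q-\Delta<\xi_{n+1}\le q)\le\alpha+M\,\E\Delta.
\end{equation}
The first term is bounded by Lemma~\ref{lem:rank}. For the second, $\xi_{n+1}$ is independent of $(q,\Delta)$ and has density at most $M$. Insert the bound on $\E\Delta$ and average over $S_1,\ldots,S_n$ given $S_{n+1}$.
\end{proof}

\paragraph{Remark on noise without a density.}
The density enters only through the second term of \eqref{eq:failure}. Without it, that term is at most $\E\,d_\xi(\Delta/2)$, where $d_\xi(r)=\sup_z\Pp(|\xi_1-z|\le r)$. This covers grid-valued labels.

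Although Theorem~\ref{thm:main} does not need it, the argument also recovers the density-free bound that \citet{yang2026} record for sub-Gaussian noise. Let $\tilde Z_j$ be $\sum_{k\ne j}\hat\omega_{j,k}\xi_k$ with $\xi_{n+1}$ replaced by $\xi_j$. The replacement cannot decrease the sum when $\xi_j\ge\xi_{n+1}$, so \eqref{eq:compare} holds with the margin $\Delta'=2b+2\max_{j\in[n+1]}|\tilde Z_j|$. Each $\tilde Z_j$ is a convex combination of $\xi_1,\ldots,\xi_n$ with weights at most $1/(nc_g)$, and is therefore $\sigma^2/(nc_g)$-sub-Gaussian. A union bound gives $\Pp(\Delta'>2r)\le n^{-2}$ for
\[
r=b+\sigma\sqrt{2\log\{2(n+1)n^2\}/(nc_g)}.
\]
Given the states, the true label is thus rejected with probability at most $\alpha+d_\xi(r)+n^{-2}$. This implies their bound $\alpha+d_\xi(2r)+\sqrt{\log(n)/n}+2n^{-2}$.

\subsection{Proof of Corollary~\ref{cor:selected}}

\begin{proof}
Condition on the states, write $\Delta(g)$ for the margin $\Delta$ at bandwidth $g$, and let $\Delta^*=\max_{g\in\hat{\mathcal G}}\Delta(g)$. Implication \eqref{eq:compare} holds for every bandwidth and every realization of the noise. It therefore holds with margin $\Delta^*$ for the scores computed at $\hat g(T_{n+1}^\star)\in\hat{\mathcal G}$. The calibration labels, and hence $\Delta^*$, are functions of the states and $\xi_1,\ldots,\xi_n$. So \eqref{eq:failure} holds with $\Delta^*$ in place of $\Delta$. Bounding the largest noise term by the sum over $\mathcal G$ gives
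\[
\E\Delta^*\le2\Lambda_{\kappa,n}\,\E\max_{g\in\hat{\mathcal G}}D_{\kappa,n}(g)+\sum_{g\in\mathcal G}\frac{3\sigma}{c_g\sqrt n}.
\]
Averaging over $S_1,\ldots,S_n$ given $S_{n+1}$ completes the proof.
\end{proof}

\end{document}
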